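# Stereotypes by analytic continuation: the exact bias amplification of gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A minority holding a fraction $\varepsilon$ of the data has weight $\varepsilon$ in the gradient, so one expects it to be learned after about $1/\varepsilon$ steps. We prove that this fails for infinitely wide GELU networks of any depth, even when the two groups have disjoint supports. Gradient descent first predicts on the minority by analytic continuation of the majority rule. After $\varepsilon^{-a}$ steps, it has corrected this stereotype on a set $\{\alpha<a\}$ and kept it on $\{\alpha>a\}$. The exponent $\alpha(x)$ is given by an obstacle problem. It is always larger than one, and it tends to infinity as $x$ approaches the majority. The law holds at test points, for finite noisy samples, with the squared loss or the cross-entropy. We also characterize, by a logarithmic sum over the spectrum, the kernels for which $O(1/\varepsilon)$ steps suffice. Finally, we prove superlinear lower bounds for finite networks whose hidden layers are trained.

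## 1 Introduction

Models trained on imbalanced data fit the majority first and the minority much later. Bachoc, Bolte, Boustany and Loubes [1] describe this as a passage through a *stereotypical predictor*, which is optimal for the majority alone, followed by a *catch-up* phase. In their experiments the cost of catching up grows with the imbalance. Their lower bound on the length of this phase does not grow with it, and they leave complexity bounds on the duration open.

Let $\varepsilon$ be the proportion of minority examples. A delay of order $1/\varepsilon$ would only pass on the imbalance of the data, since it gives the minority the total gradient weight it would receive if trained alone. Training *amplifies* the imbalance if it needs much longer. We determine when this happens and by how much.

The mechanism is as follows. The ratio $\varepsilon$ can only be small if the majority sample is large, and a large sample fills a region of the input space. A correction of the stereotype lowers the loss only if it is $O(\sqrt\varepsilon)$ on that whole region. An analytic function that is so small on one open set, and of order one elsewhere, has a large norm. Gradient descent must build this norm from a loss of order $\varepsilon$.

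**Contributions.**

— We define a catch-up exponent $\alpha(x)>1$ for each minority input and show that it governs the cost of correcting the stereotype (Section 2). Appendix B computes it in closed form for spherical caps in every dimension.

— Our main result, Theorem 2, gives the limit of the trained predictor after $\varepsilon^{-a}$ steps. It equals the minority rule where $\alpha<a$ and the stereotype where $\alpha>a$. The same law holds for ridge regularization.

— For kernels with regularly decaying eigenvalues $\lambda_\ell$, we show that $O(1/\varepsilon)$ steps suffice if and only if $\sum_\ell \ell^{-2}\log(1/\lambda_\ell)<\infty$ (Theorem 3). ReLU tangent kernels satisfy this condition and GELU tangent kernels do not.

— We extend the lower bounds to finite networks with trained hidden layers (Theorem 4). The matching upper bound is proved only in the kernel regime.

**Related literature.** Majority-first learning is analyzed in [3, 4, 7]. The sharp learning times we know of are proportional to the inverse frequency, up to logarithms. See Kunstner et al. [5], and Tsiolis et al. [6], who obtain $(\log K)/\pi$ for a class of frequency $\pi$ among $K$ classes with orthogonal means. Lezane et al. [2] bound the time at which a trajectory can begin to favor some admissible minority. This need not mean that the actual minority is learned. Ma and Belkin [8] show that smooth kernels make gradient descent slow as the required accuracy increases. Here the accuracy is fixed and only the imbalance varies.

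Power laws given by harmonic measure are classical in analytic continuation [9, 10, 11]. For recent work on statistical extrapolation, see [12, 13]. Our lower bound uses the same principle. In extrapolation, however, the target region has no data. Here it does, and the part already learned constrains the rest, which creates a free boundary. Contact sets play a similar role in weighted polynomial approximation [14, 15, 16], and our use of the Stone–Weierstrass theorem follows an idea from that theory [15]. The harmonic analysis behind Theorem 3 is due to Ingham and Levinson [19, 20].

**Notations.** They are collected in Appendix A.1. Proofs are in Appendix C.

## 2 Stereotypical predictions of analytic models

### 2.1 The setting

**Data.** Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, with $d\ge2$ fixed. The majority and the minority occupy disjoint nonempty open sets $U_1$ and $U_0$. Each is a union of open caps of a fixed radius $r_0\le\pi/4$. Their closures may meet.

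Group $j$ provides $n_j$ i.i.d. pairs $(X_i,Y_i)$, marked $A_i=j$. The law $\mu_j$ of its inputs is carried by $U_j$ and has a density bounded away from zero there. The learner does not see the marks. With $n=n_0+n_1$, all limits are taken as
$$
\varepsilon:=n_0/n\to0,\qquad n_0\ge(\log 1/\varepsilon)^{3d}.
$$

**Loss.** Let $\Psi\in C^2(\mathbb R)$ satisfy $0<\Psi''\le1$, and set
$$
L(f)=\frac1n\sum_{i=1}^n\big[\Psi(f(X_i))-Y_if(X_i)\big].
$$
The choice $\Psi(u)=u^2/2$ gives the squared loss, and $\Psi(u)=\log(1+e^u)$ gives the cross-entropy. Each group has a bounded measurable rule $g_j$, with
$$
Y_i=\Psi'(g_{A_i}(X_i))+\xi_i,\qquad \mathbb E[\xi_i\mid X_i]=0,\qquad \mathbb E[\xi_i^2\mid X_i]\le C.
$$
For the cross-entropy this covers Bernoulli labels with bounded logits, as well as smoothed labels. We call the labels *noiseless* if $\xi=0$.

**Model.** Let $K$ be a continuous rotation-invariant kernel with eigenvalue $\lambda_\ell>0$ on spherical harmonics of degree $\ell$. Its Hilbert space $\mathcal H$ has norm $\|u\|_{\mathcal H}^2=\sum_\ell\|u_\ell\|_{L^2}^2/\lambda_\ell$. Except in Sections 3.3 and 4.2, we assume
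$$
\lambda_\ell^{1/\ell}\to e^{-2\tau}\qquad\text{for some }\tau\in(0,\infty).\tag{1}
$$
Functions in $\mathcal H$ then extend holomorphically to the complex manifold
$$
\Omega_\tau=\Big\{z\in\mathbb C^d:\ \sum_k z_k^2=1,\ |\mathrm{Im}\,z|<\sinh\tau\Big\}.
$$

We assume $g_1\in\mathcal H$. Under (1), $g_1$ is the only minimizer in $\mathcal H$ of the expected majority loss, so it is the stereotypical predictor. Its values on $U_0$ are the analytic continuation of the majority rule. No regularity is asked of $g_0$.

### 2.2 The catch-up exponent

For $a>0$, let $\mathcal A_a$ be the set of continuous plurisubharmonic functions $v$ on $\Omega_\tau$ such that
$$
v\le0\ \text{ on }U_1,\qquad v\le1\ \text{ on }U_0,\qquad v\le a\ \text{ on }\Omega_\tau .
$$
Their envelope $\Phi_a=\sup_{v\in\mathcal A_a}v$ is nonnegative, lower semicontinuous, and nondecreasing in $a$. The *catch-up exponent* of $x\in U_0$ is the level at which the envelope touches the obstacle:
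$$
\alpha(x)=\alpha_\tau(x):=\inf\{a>0:\ \Phi_a(x)=1\}.
$$
It depends only on $\tau$ and the two supports.

**Proposition 1 (Size of the exponent).** There are $\omega=\omega(\tau,r_0)\in(0,1)$ and $c=c(r_0)>0$ such that $\Phi_a\le\omega a$ on $\mathbb S$ for all $a$, and, for all $x\in U_0$,
$$
\max\Big\{\frac1\omega,\ \frac{c\,\tau}{\sqrt{\mathrm{dist}(x,U_1)}}\Big\}\ \le\ \alpha(x)\ \le\ 1+\frac{\tau}{\mathrm{dist}(x,U_1)} .
$$

### 2.3 The cost of correcting a stereotype

Write $|u|_j=n_j^{-1}\sum_{A_i=j}|u(X_i)|$. Let $\|u\|_*$ denote either $\|u\|_{\mathcal H}$ or the supremum $\|u\|_\tau$ of a holomorphic extension of $u$ to $\Omega_\tau$.

**Theorem 1 (Rigidity of the stereotype).** Fix $a,\delta,C>0$. With probability tending to one, every real function $u$ with
$$
|u|_1\le C\sqrt\varepsilon,\qquad |u|_0\le C,\qquad \|u\|_*^2\le C\varepsilon^{1-a}
$$
satisfies $|u(x)|^2\le\varepsilon^{1-\Phi_a(x)-\delta}$ for all $x\in\mathbb S$.

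Such a correction is therefore negligible wherever $\alpha>a$. Conversely, essentially any correction is available where $\alpha<a$.

**Proposition 2 (Available corrections).** Let $a>1$. There is a linear space $\mathcal V\subset C(\mathbb S)$ whose closure in $L^2(\mu_0)$ contains every square-integrable function vanishing outside $\{\alpha<a\}$, with the following property. For each $\psi\in\mathcal V$, there are $a'\in(1,a)$ and real polynomials $p_\varepsilon$ such that
$$
\sup_{U_0}|p_\varepsilon-\psi|\to0,\qquad \sup_{U_1}|p_\varepsilon|=o(\sqrt\varepsilon),\qquad \|p_\varepsilon\|_{\mathcal H}^2=O(\varepsilon^{1-a'}).
$$

This is the harder direction. The envelope only controls the modulus of a polynomial at one point, up to factors $\varepsilon^{o(1)}$. We turn this information into an exact peak, and then into a prescribed function by averaging over rotations.

## 3 Learning the minority with the gradient method

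### 3.1 Gradient descent training

Fix a step $0<\eta\le1/K(x,x)$. Gradient descent in $\mathcal H$ starts from $f_0=0$ and iterates
$$
f_{t+1}=f_t-\frac\eta n\sum_{i=1}^n\big(\Psi'(f_t(X_i))-Y_i\big)K(X_i,\cdot).
$$
When $K$ is a neural tangent kernel, this is the infinite-width limit of training the network with its initial output subtracted [21, 22].

Convexity and smoothness give $\|f_{t+1}-f\|_{\mathcal H}^2\le\|f_t-f\|_{\mathcal H}^2-2\eta(L(f_{t+1})-L(f))$, and $L(f_t)$ is nonincreasing. Summing yields the standard inequality
$$
L(f_t)+\frac{\|f_t-f\|_{\mathcal H}^2}{2\eta t}\le L(f)+\frac{\|f\|_{\mathcal H}^2}{2\eta t}\qquad(f\in\mathcal H).\tag{2}
$$

### 3.2 The catch-up law

**Theorem 2 (Exact catch-up law).** In the setting of Section 2.1, the following hold.

(i) Let $x\in U_0$ and $0<b<a<\alpha(x)$. There is $c>0$ such that, with probability tending to one,
$$
|f_t(x)-g_1(x)|\le\varepsilon^{c}\qquad\text{for all }\ \varepsilon^{-b}\le t\le\varepsilon^{-a}.
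$$

(ii) Let $a>0$ satisfy $\mu_0(\alpha=a)=0$, which excludes at most countably many values. Let $t=\varepsilon^{-a+o(1)}$. Then, in probability, $f_t\to g_1$ uniformly on $U_1$, and
$$
f_t\ \longrightarrow\ f^{(a)}:=g_0\,\mathbf 1_{\{\alpha<a\}}+g_1\,\mathbf 1_{\{\alpha>a\}}\qquad\text{in }L^1(\mu_0).
$$

Both statements also hold when $f_t$ denotes the minimizer of $L(f)+\|f\|_{\mathcal H}^2/(2\eta t)$.

**Comments on Theorem 2.** Consider two classes with the squared loss, $g_1=1$ and $g_0=-1$. The minority test accuracy after $\varepsilon^{-a}$ steps tends to $\mu_0(\alpha<a)$. On a logarithmic time axis, the limiting learning curve is thus the distribution function of $\alpha$. It stays at zero for $a<1/\omega$, which extends beyond $a=1$.

The delay is caused by the imbalance. With balanced groups and noiseless labels, (2) and the density of polynomials give any fixed training accuracy below one in a bounded number of steps.

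If the supports touch, Proposition 1 shows that every polynomial budget leaves a positive fraction of the minority stereotyped. This fraction contains the members closest to the majority. For complementary caps, the stereotyped layer has width asymptotic to $2\tau/(\pi a)$ as $a\to\infty$ (Appendix B).

The ridge statement applies to the posterior mean of Gaussian process regression, for which $t$ is of order $n$. If $n_0=n^\beta$ with $0<\beta<1$, the minority rule is recovered where $\alpha<1/(1-\beta)$ and lost where $\alpha>1/(1-\beta)$. Enough additional majority data therefore erases the minority rule, even when the supports are far apart.

### 3.3 Which kernels amplify the imbalance

We now replace (1) by
$$
c\,e^{-Cw(\ell)}\le\lambda_\ell\le Ce^{-w(\ell)},\qquad w\text{ nondecreasing},\quad w(\ell)\ge d\log(1+\ell).\tag{3}
$$

**Theorem 3 (Amplification criterion).** Assume (3), $g_1\in\mathcal H$, and noiseless labels. Let $t=\lfloor s/\varepsilon\rfloor$.

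(i) If $\sum_{\ell\ge1}w(\ell)/\ell^2<\infty$, then for every $\delta>0$ there is $s$ such that $\|f_t-g_0\|_{L^1(\mu_0)}\le\delta$ with probability tending to one.

(ii) If $\sum_{\ell\ge1}w(\ell)/\ell^2=\infty$, then for every $s>0$, $f_t\to g_1$ uniformly on $\mathbb S$, in probability.

The order $1/\varepsilon$ in (i) is optimal. Gradient steps are nonexpansive, so a bounded change of the minority labels changes $f_t$ by $O(t\varepsilon)$.

At the other extreme, suppose $\lambda_\ell^{1/\ell}\to0$, as for the Gaussian kernel. The proof of Theorem 2(i) uses only the upper bound in (1), so it applies with every $\tau$. Since $\alpha_\tau\ge c\tau$, the stereotype then survives every polynomial budget.

## 4 Neural networks

### 4.1 Wide networks

Consider a fully connected network with activation $\varphi$, weight variance $s_w^2>0$ and bias variance $s_b^2>0$. As functions of $\rho=\langle x,y\rangle$, set $\Sigma^1=\Theta^1=s_b^2+s_w^2\rho$ and
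$$
\Sigma^{h+1}=s_b^2+s_w^2V_h(\Sigma^h),\qquad \Theta^{h+1}=\Sigma^{h+1}+s_w^2V_h'(\Sigma^h)\,\Theta^h .
$$
Here $V_h(\zeta)=\mathbb E\,\varphi(Z)\varphi(Z')$ for centered jointly Gaussian variables with variances $\Sigma^h(1)$ and covariance $\zeta$. The tangent kernel with $k$ hidden layers is $\Theta^{k+1}$ [21, 22].

**Proposition 3 (GELU networks).** Let $\varphi(u)=u\,\mathbb P(\mathcal N(0,1)\le u)$. For every $k\ge1$, the kernel $\Theta^{k+1}$ satisfies (1). For one hidden layer, $\cosh2\tau=1+s_w^{-2}$.

Theorem 2 thus applies to wide GELU networks of every depth. ReLU tangent kernels with biases have $\lambda_\ell\asymp\ell^{-d}$ [23, 24], so they fall under Theorem 3(i).

### 4.2 Networks with trained hidden layers

Let $f_\theta(x)=\langle \mathsf w,z^k\rangle$, where $z^0=x$ and $z^h=\varphi(W_hz^{h-1}+b_h)$. The depth $k$ is fixed. The widths are arbitrary and may depend on $n$. We assume that $\varphi$ is real on $\mathbb R$, vanishes at $0$, and is holomorphic with bounded derivative on $|\mathrm{Im}\,z|<1$. This covers GELU, tanh and SiLU.

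Call $\theta$ *$\Lambda$-bounded* if $\|W_h\|_{\rm op}\le\Lambda$ and $|b_h|\le\Lambda$ for all $h$. As in the debiasing protocol of [1], training starts at a stereotype. That is, $f_{\theta_0}=g_1$, where $\theta_0$ is $\Lambda$-bounded and $|\mathsf w_0|\le\Lambda$. We only require sufficient decrease, with a fixed $c_0>0$:
$$
L(f_{\theta_{t+1}})+c_0|\theta_{t+1}-\theta_t|^2\le L(f_{\theta_t}).\tag{4}
$$
Gradient descent with Armijo backtracking and bounded steps satisfies (4).

**Theorem 4 (Beyond the kernel regime).** Assume noiseless labels and (4). There is $\sigma>0$, depending only on $\Lambda,k,\varphi$, such that the following hold.

(i) For every $s>0$, $\ \sup_{t\le s/\varepsilon}\sup_{\mathbb S}|f_{\theta_t}-g_1|\to0$ in probability.

(ii) If the iterates stay $\Lambda$-bounded and $1\le a<\alpha_\sigma(x)$, then $\sup_{t\le\varepsilon^{-a}}|f_{\theta_t}(x)-g_1(x)|\to0$ in probability.

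(iii) Let $1\le a<\alpha_\sigma(x)$ and $\delta>0$. With probability tending to one, every $\Lambda$-bounded $\theta$ with $L(f_\theta)\le L(g_1)$ and $|f_\theta(x)-g_1(x)|\ge\delta$ has $|\mathsf w|\ge\varepsilon^{-(a-1)/2}$.

Part (i) puts no constraint on the iterates beyond (4). Part (iii) does not involve the algorithm. Under the bound $\Lambda$, any optimizer with bounded increments and a bounded start needs at least of order $\varepsilon^{-(a-1)/2}$ steps to reach such a predictor.

## 5 Conclusion

— For kernels satisfying (1), gradient descent raises the imbalance ratio to a power larger than one. The power depends on where a minority member lies relative to the two supports.

— Longer training, as recommended in [1], removes the stereotype along a moving front. If the groups touch, no polynomial budget removes all of it.

— The activation matters. At infinite width, ReLU passes on the imbalance and GELU amplifies it.

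Our results are asymptotic at fixed dimension. They do not cover the cross-entropy with deterministic $0/1$ labels, whose optimal logits are infinite. The exact exponent under feature learning remains open.

## A Notations and auxiliary results

### A.1 Notations

We set $N=\frac12\log(1/\varepsilon)$, so that $\sqrt\varepsilon=e^{-N}$. Positive constants $c,C$ may change between lines and do not depend on $n_0,n_1$. Distances on $\mathbb S$ are geodesic, and $E^\delta$ is the closed $\delta$-neighborhood of $E$. Unless a measure is specified, integrals on $\mathbb S$ and $SO(d)$ use the invariant probability.

We write $\|u\|_E=\sup_E|u|$ and $\|u\|_\sigma=\|u\|_{\Omega_\sigma}$. The space $\mathcal P_D$ of polynomials of degree at most $D$ on $\mathbb S$ has dimension $O(D^{d-1})$. Harmonics of degree $\ell$ form a space of dimension $d_\ell\le C(1+\ell)^{d-2}$. The component of $u$ in that space is $u_\ell$, and $\Pi_Du=\sum_{\ell\le D}u_\ell$.

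For real orthonormal $e,e'$, the *complex great circle* $\phi\mapsto\cos\phi\,e+\sin\phi\,e'$ maps the cylinder $\{|\mathrm{Im}\,\phi|<\sigma\}/2\pi\mathbb Z$ into $\Omega_\sigma$. These images cover $\Omega_\sigma$, since each point has the form $\cosh y\,e+i\sinh y\,e'$ with $0\le y<\sigma$.

Define $G(\cos\phi)=|\mathrm{Im}\,\phi|$. This is the Green function of $[-1,1]$. It is continuous, even, subharmonic, and harmonic off $[-1,1]$. Also $G(2\zeta^2-1)=2G(\zeta)$, and $\{G\le s\}$ is the filled ellipse with semi-axes $\cosh s$ and $\sinh s$. In particular, $G(\langle x,z\rangle)<\sigma$ for $x\in\mathbb S$ and $z\in\Omega_\sigma$.

On the cylinder, let $I=[-r_0,r_0]$ and
$$
G_0(\phi)=2G\big(\sin(\phi/2)/\sin(r_0/2)\big).
$$
Then $G_0$ vanishes on $I$, is harmonic elsewhere, and satisfies $G_0\ge|\mathrm{Im}\,\phi|$. Moreover $G_0\le C\sqrt{\mathrm{dist}(\phi,I)}$ for $|\mathrm{Im}\,\phi|\le1$, with $C=C(r_0)$.

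### A.2 Two classical theorems

**Bremermann's theorem [17, 18].** Let $v$ be continuous and plurisubharmonic on a pseudoconvex domain of $\mathbb C^d$. On every compact subset, $v$ is a uniform limit of functions $\max_{j\le k}c_j\log|F_j|$, with $c_j>0$ and $F_j$ holomorphic on the domain.

This applies on $\Omega_\tau$ after composing with the retraction $z\mapsto z/\sqrt{z\cdot z}$. Indeed, $\{|z\cdot z-1|<\frac12,\ |\mathrm{Im}(z/\sqrt{z\cdot z})|<\sinh\tau\}$ is a plurisubharmonic sublevel set inside a pseudoconvex set, and so is pseudoconvex.

**Levinson's theorem [20].** Let $w\ge0$ be nondecreasing with $\sum w(k)/k^2=\infty$. A continuous periodic function with Fourier coefficients $O(e^{-w(|k|)})$ that vanishes on an interval vanishes identically.

### A.3 Lemmas

**Lemma 1.** Let $p\in\mathcal P_D$ with $D\ge1$, and let $j\in\{0,1\}$.

(a) $\|p\|_\sigma\le e^{\sigma D}\|p\|_{\mathbb S}$.

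(b) $\|p\|_{U_j^\delta}\le e^{CD\sqrt\delta}\|p\|_{U_j}$.

(c) $\|p\|_{U_j}\le CD^{2(d-1)}\|p\|_{L^1(\mu_j)}$, and hence $\|p\|_{L^2(\mu_j)}\le CD^{d-1}\|p\|_{L^1(\mu_j)}$.

(d) If $F$ is bounded and holomorphic on $\Omega_\sigma$, then $\|F_\ell\|_{\mathbb S}\le 2d_\ell(1-e^{-\sigma})^{-1}e^{-\sigma\ell}\|F\|_\sigma$.

*Proof.* On a complex great circle, $p$ is a trigonometric polynomial of degree at most $D$. The function $\log|p|-D|\mathrm{Im}\,\phi|$ is bounded above and subharmonic off the real circle. The maximum principle gives (a). The same argument with $G_0$ gives
$$
|p(\phi)|\le e^{DG_0(\phi)}\|p\|_I .
$$
Using circles through the centers of the caps forming $U_j$, we obtain (b).

The last display and Cauchy's estimate on discs of radius $D^{-2}$ give $\|p'\|_I\le CD^2\|p\|_I$. The same holds on arcs of length $r_0$. Let $y$ maximize $|p|$ on the closure of one of the caps. Geodesics leaving $y$ within angle $\pi/4$ of the direction of the center stay in that closure for length $r_0$. If $y$ is the center, all geodesics do. Thus $|p|\ge|p(y)|/2$ on a sector of radius $cD^{-2}$. Its $\mu_j$-measure is at least $cD^{-2(d-1)}$, which proves (c).

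For (d), fix $e\in\mathbb S$ and average $F(\cos\phi\,e+\sin\phi\,e')$ over unit vectors $e'\perp e$. The average is even and holomorphic on the cylinder. It therefore equals $\sum_k m_k\cos k\phi$ with $|m_k|\le2e^{-\sigma k}\|F\|_\sigma$. We have $F_\ell(e)=d_\ell\int F(y)P_\ell(\langle e,y\rangle)\,dy$, where the Gegenbauer polynomial satisfies $|P_\ell|\le1$. Since $\cos k\phi$ has degree $k$ in $\cos\phi$, only the terms $k\ge\ell$ contribute. ∎

For $u\in\mathcal H$ we have $\|u_\ell\|_{\mathbb S}\le\sqrt{d_\ell\lambda_\ell}\,\|u\|_{\mathcal H}$. With (d), this shows that $\|u_\ell\|_{\mathbb S}\le Ce^{-\tau\ell+o(\ell)}\|u\|_*$ for both choices of norm. Hence, for each $m\ge1$, there is a degree $D=O(N)$ such that
$$
\|u-\Pi_Du\|_{\mathbb S}\le\varepsilon^m\|u\|_*,\qquad \|\Pi_Du\|_\tau\le e^{o(N)}\|u\|_*.\tag{5}
$$
The second bound uses (a). Conversely, (d) and the lower bound in (1) give
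$$
\|p\|_{\mathcal H}\le e^{o(N)}\|p\|_\tau\qquad\text{when }\deg p=O(N).\tag{6}
$$

Put $Z_j(u)=n_j^{-1}\sum_{A_i=j}\xi_iu(X_i)$.

**Lemma 2.** Fix $m\ge1$. With probability tending to one, for $j=0,1$ and all real $u$ with $\|u\|_*<\infty$,
$$
\|u\|_{L^1(\mu_j)}\le2|u|_j+C\varepsilon^m\|u\|_*,\qquad
\|u\|_{U_j}\le CN^{2d}\big(|u|_j+\varepsilon^m\|u\|_*\big),
$$
$$
|Z_j(u)|\le N^{-1}\sqrt{n_0/n_j}\;|u|_j+C\varepsilon^m\|u\|_* .
$$

*Proof.* Take $D$ from (5). Let $\mathcal B$ be the unit ball of real $\mathcal P_D$ for the $L^1(\mu_j)$ norm. By Lemma 1(c), it lies in an $L^2(\mu_j)$ ball of radius $CD^{d-1}$. Expanding in an orthonormal basis and using Cauchy–Schwarz gives
$$
\mathbb E\sup_{p\in\mathcal B}|Z_j(p)|\le CD^{d-1}\sqrt{\dim\mathcal P_D/n_j}\le CN^{-3/2}\sqrt{n_0/n_j},
$$
because $n_0\ge N^{3d}$.

The same bound holds with random signs in place of the $\xi_i$. By symmetrization and the contraction principle, it also bounds $\mathbb E\sup_{\mathcal B}\big||p|_j-\|p\|_{L^1(\mu_j)}\big|$, up to a constant. Markov's inequality and Lemma 1(c) now give the three estimates on $\mathcal P_D$, without remainders. For general $u$, use (5) and the law of large numbers for $n_j^{-1}\sum_{A_i=j}|\xi_i|$. ∎

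### A.4 Decomposition of the loss

Let $\Delta(y,y')=\Psi(y)-\Psi(y')-\Psi'(y')(y-y')$. Let $h(r)=r^2/(1+r)$, which is convex and increasing on $[0,\infty)$. For $y'$ in a bounded set, convexity and $0<\Psi''\le1$ give
$$
c\,h(|y-y'|)\le\Delta(y,y')\le|y-y'|^2/2.\tag{7}
$$

Set $E_j(u)=n_j^{-1}\sum_{A_i=j}\Delta\big((g_1+u)(X_i),g_j(X_i)\big)$. Up to a term independent of $u$, the loss $L(g_1+u)$ equals
$$
\mathcal L(u)=(1-\varepsilon)\big[E_1(u)-Z_1(u)\big]+\varepsilon\big[E_0(u)-Z_0(u)\big].
$$
By (7) and Jensen's inequality,
$$
\mathcal L(0)\le C\varepsilon,\qquad c\,h(|u|_1)\le E_1(u)\le\tfrac12\|u\|_{U_1}^2,\qquad |u|_0\le C(1+E_0(u)).\tag{8}
$$

For any fixed $c>0$, we have $N^{-1}\sqrt\varepsilon\,r\le c\,h(r)+o(\varepsilon)$ uniformly in $r\ge0$. To see this, treat $r\le1$ and $r\ge1$ separately. So, on the event of Lemma 2 and uniformly in $u\in\mathcal H$,
$$
\mathcal L(u)\ge c\,h(|u|_1)+(1-o(1))\,\varepsilon E_0(u)-o(\varepsilon)-C\varepsilon^m\|u\|_{\mathcal H}.\tag{9}
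$$

## B A case study: complementary caps

Let $U_1$ be the open cap of center $e$ and radius $r\in(0,\pi)$. Let $U_0$ be the interior of its complement. Let $\wp$ be the Weierstrass function with periods $2\pi$ and $2i\tau$.

**Proposition 4.** In every dimension, if $\mathrm{dist}(x,e)=\beta\in(r,\pi)$, then
$$
\alpha(x)=\int_0^\tau\sqrt{\frac{\wp(\beta)-\wp(iy)}{\wp(r)-\wp(iy)}}\,dy\ \Bigg/\ \int_r^\beta\sqrt{\frac{\wp(s)-\wp(\beta)}{\wp(r)-\wp(s)}}\,ds .
$$
In particular, $\alpha(x)\sim 2\tau/(\pi\,\mathrm{dist}(x,U_1))$ as $x$ approaches $U_1$.

*Proof.* Call the numerator $P_\beta$, the denominator $Q_\beta$, and their ratio $a_\beta$.

The function $\wp$ maps the rectangle $(0,\pi)+i(0,\tau)$ conformally onto the lower half-plane. It decreases along the boundary path $0,\pi,\pi+i\tau,i\tau,0$. So $F=\sqrt{(\wp-\wp(\beta))/(\wp-\wp(r))}$ has a branch with values in the first quadrant. On the boundary, $F$ is real except on $(r,\beta)$, where it is imaginary.

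Let $W(\phi)=\mathrm{Im}\int_0^\phi F$. Its horizontal and vertical derivatives are $\mathrm{Im}\,F\ge0$ and $\mathrm{Re}\,F\ge0$. Thus $W$ is $0$ on $[0,r]$, increases strictly on $[r,\beta]$, and equals $Q_\beta$ on $[\beta,\pi]$. It attains its maximum $P_\beta$ on the whole top side.

Extend $W$ to the cylinder by even reflection in both axes. It is harmonic off the real arcs $\{|\phi|\le r\}$ and $\{\beta\le|\phi|\le\pi\}$, because its normal derivative vanishes on the remaining reflected segments. Interior points of these arcs are local minima, and their endpoints are removable singularities. Hence $W$ is subharmonic.

It follows that $z\mapsto W(\arccos\langle e,z\rangle)/Q_\beta$ belongs to $\mathcal A_{a_\beta}$. It equals $1$ at $x$, so $\alpha(x)\le a_\beta$.

Conversely, make the same construction with $\beta'\in(\beta,\pi)$. Restrict any $v\in\mathcal A_{a_{\beta'}}$ to the complex great circle through $e$ and $x$. The maximum principle gives $v\le W/Q_{\beta'}$, which is less than $1$ at $x$. So $\alpha(x)\ge a_{\beta'}$, and we let $\beta'\downarrow\beta$.

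As $\beta\downarrow r$, we have $P_\beta\to\tau$ and $Q_\beta\sim\int_r^\beta\sqrt{(\beta-s)/(s-r)}\,ds=\pi(\beta-r)/2$. ∎

## C Proofs

### C.1 Proofs of Section 2

**Proof of Proposition 1.** Take $x\in\mathbb S$ and one of the caps forming $U_1$. Restrict $v\in\mathcal A_a$ to a complex great circle through $x$ and the center of the cap. The restriction is subharmonic, at most $a$, and at most $0$ on $I$.

It is therefore at most $aH$, where $H$ is the harmonic measure of the two boundary circles in the cylinder minus $I$. The maximum principle gives $\omega:=\max_{\mathbb R}H<1$ and $H\le G_0/\tau$. Optimizing over the cap,
$$
\Phi_a(x)\le a\min\big\{\omega,\ C\sqrt{\mathrm{dist}(x,U_1)}/\tau\big\}.
$$
This proves the lower bounds.

For the upper bound, let $x\in U_0$ and $r=\mathrm{dist}(x,U_1)\in(0,\pi)$. Define $\varrho>0$ by $\cosh\varrho=1/\cos(r/2)$, so that $\varrho=\int_0^{r/2}ds/\cos s\ge r/2$. Consider
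$$
v(z)=\frac1{2\varrho}\,G\big((1+\langle x,z\rangle)\cosh^2\varrho-1\big).
$$
It is continuous and plurisubharmonic. It vanishes on $U_1$, is at most $1$ on $\mathbb S$, and equals $1$ at $x$.

For $z\in\Omega_\tau$, write $\langle x,z\rangle=\cos\phi$ with $|\mathrm{Im}\,\phi|<\tau$. Then $v(z)=G(\cosh\varrho\,\cos(\phi/2))/\varrho$. Comparing semi-axes shows that dilation by $\cosh\varrho$ maps $\{G\le\tau/2\}$ into $\{G\le\varrho+\tau/2\}$. So $v\le1+\tau/r$. ∎

**Proof of Theorem 1.** Use (5) and Lemma 2 with $m=a+1$, and put $p=\Pi_Du$. Then $\|u-p\|_{\mathbb S}\le C\varepsilon$ and, uniformly in $u$,
$$
\|p\|_{U_1}\le e^{-N+o(N)},\qquad\|p\|_{U_0}\le e^{o(N)},\qquad\|p\|_\tau\le e^{(a-1)N+o(N)}.
$$
For large $N$, the function $\max\{0,\,1-\delta/2+N^{-1}\log|p|\}$ therefore belongs to $\mathcal A_a$. Hence $|p(x)|\le e^{N(\Phi_a(x)-1+\delta/2)}$. Since $\Phi_a\ge0$, replacing $\delta/2$ by $\delta$ absorbs the truncation error. ∎

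The proof of Proposition 2 rests on the next lemma.

**Lemma 3 (Exact peaks).** Let $x\in U_0$ and $a>\alpha(x)$. There are $s>0$ and a real polynomial $q$, nonnegative on $\mathbb S$, such that
$$
q(x)=1,\qquad q<1\text{ on }\overline{U_0}\setminus\{x\},\qquad\|q\|_{U_1}<e^{-s},\qquad\|q\|_\tau<e^{(a-1)s}.
$$

*Proof.* Fix $b\in(\alpha(x),a)$, so that $b>1$ and $\Phi_b(x)=1$.

*Step 1: an approximate peak.* We claim that for each $\gamma>0$ there are arbitrarily large $M$ and complex polynomials $p$ of degree at most $D=\lceil4(b+1)M/\tau\rceil$ with
$$
\|p\|_{U_1}\le e^{\gamma M},\quad\|p\|_{U_0}\le e^{(1+\gamma)M},\quad|p(x)|\ge e^{(1-\gamma)M},\quad\|p\|_\tau\le e^{(b+\gamma)M}.\tag{10}
$$

Let $0<\gamma'<\min\{1/4,\tau/2\}$ and $\sigma=\tau-\gamma'$. Choose $v\in\mathcal A_b$ with $v(x)\ge1-\gamma'$. Apply Bremermann's theorem on $\overline{\Omega_\sigma}$, and keep the term that attains the maximum at $x$. This gives $c_1>0$ and a holomorphic $F$ with
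$$
c_1\log|F|\le v+\gamma'\ \text{ on }\Omega_\sigma,\qquad c_1\log|F(x)|\ge1-2\gamma'.
$$

For a large integer $k$, set $M=k/c_1$ and $p=\Pi_D(F^k)$. Lemma 1(a) and (d) give
$$
\|F^k-p\|_{\mathbb S}\le Ce^{(b+1)M-\tau D/3}\le1,\qquad\|p\|_\tau\le CD^{d}e^{\gamma'D+(b+\gamma')M}.
$$
Taking $\gamma'$ small and then $k$ large proves (10). Note that $D/M$ is bounded independently of $\gamma$.

*Step 2: localizing the peak.* Let $\nu(z)=(1+\langle x,z\rangle)/2$. Then $\|\nu\|_\tau\le e^\tau$, and $0\le\nu(y)\le e^{-\mathrm{dist}(x,y)^2/4}$ on $\mathbb S$. Let $\rho=\mathrm{dist}(x,\mathbb S\setminus U_0)>0$.

Fix a small $\kappa>0$. By Lemma 1(b), there is $\delta\in(0,\rho)$, independent of $\gamma$, such that
$$
\|p\|_{U_j^\delta}\le e^{\kappa\rho^2M/8}\|p\|_{U_j}\qquad(j=0,1).
$$
Now choose $\gamma<\kappa\delta^2/16$, take $p$ as in (10), and put $p_1=p\,\nu^{\lceil\kappa M\rceil}$. The function $M^{-1}\log|p_1|$ is

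- at least $1-\gamma$ at $x$;
- at most $1+\gamma-\kappa\rho^2/8<1-\gamma$ on $U_0^\delta\setminus U_0$;
- at most $1+\gamma-\kappa\delta^2/4<1-\gamma$ at points of $U_0$ at distance at least $\delta$ from $x$.

So $|p_1|$ attains its maximum over $U_0^\delta$ at a point $x'$ with $\mathrm{dist}(x,x')<\delta$.

*Step 3: moving the peak to $x$.* Take a rotation $R$ with $Rx=x'$ that moves each point of $\mathbb S$ by less than $\delta$. Set
$$
q(z)=\nu(z)\,p_1(Rz)\,\overline{p_1(R\bar z)}\big/|p_1(x')|^2 .
$$
This is a real polynomial, nonnegative on $\mathbb S$, with $q(x)=1$ and $q\le\nu$ on $\overline{U_0}$. Rotations and conjugation preserve $\Omega_\tau$, so (10) gives
$$
\log\|q\|_{U_1}\le-2M(1-C\kappa),\qquad\log\|q\|_\tau\le2M(b-1+C\kappa)+3\tau,
$$
with $C=C(\tau)$. Since $b<a$, the choice $s=2M(1-2C\kappa)$ works for $\kappa$ small and $M$ large. ∎

**Proof of Proposition 2.** Fix $x$ with $\alpha(x)<a$, and take $q,s$ from Lemma 3. By compactness, there is $\delta>0$ such that $\|q\|_{U_1^\delta}<e^{-s}$ and $q<1$ on $U_0^\delta\setminus\{x\}$.

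Let $I_k=\int_{U_0^\delta}q^k$. Since $x$ is an interior point and the unique maximizer, $I_k=e^{-o(k)}$. For the same reason, the probability densities $\pi_k=q^k\mathbf 1_{U_0^\delta}/I_k$ converge weakly to the point mass at $x$.

Choose a continuous $\Xi\ge0$ on $SO(d)$ that is positive at the identity and supported on rotations moving each point by less than $\delta$. Define
$$
q_k(z)=I_k^{-1}\int_{SO(d)}\Xi(R)\,q(R^{-1}z)^k\,dR .
$$
This polynomial has degree $O(k)$ and satisfies
$$
\|q_k\|_{U_1}\le e^{o(k)}\|q\|_{U_1^\delta}^k,\qquad\|q_k\|_\tau\le e^{o(k)}\|q\|_\tau^k .
$$

Let $J(y,y')$ be the mean of $\Xi$ over the rotations sending $y'$ to $y$. If $R_1x=y$ and $R_2x=y'$, this is the mean of $\Xi(R_1QR_2^{-1})$ over the stabilizer of $x$. So $J$ is continuous and $J(x,x)>0$.

For $y\in U_0$ and $R$ in the support of $\Xi$, we have $R^{-1}y\in U_0^\delta$. Conditioning on $R^{-1}y$ gives
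$$
q_k(y)=\int\Xi(R)\,\pi_k(R^{-1}y)\,dR=\int J(y,y')\,\pi_k(y')\,dy'\ \longrightarrow\ \chi_x(y):=J(y,x),
$$
uniformly on $U_0$.

Take $k=\lceil N/s\rceil$. Since the bounds on $q$ are strict, $\|q_k\|_{U_1}=o(e^{-N})$ and $\|q_k\|_\tau=O(e^{(a''-1)N})$ for some $a''\in(1,a)$. These bounds persist under multiplication by a fixed polynomial and under finite sums. By (6), the required approximation therefore holds for every element of
$$
\mathcal V=\mathrm{span}\{p\,\chi_x:\ p\text{ a real polynomial},\ \alpha(x)<a\}.
$$

Finally, let $\psi\in L^2(\mu_0)$ be orthogonal to $\mathcal V$. By Stone–Weierstrass, $\psi\chi_x=0$ almost everywhere for each $x$. Countably many of the open sets $\{\chi_x>0\}$ cover $\{\alpha<a\}$. So $\psi=0$ almost everywhere on that set. Taking orthogonal complements finishes the proof. ∎

### C.2 Proofs of Section 3

**Proof of Theorem 2.** The only property of $f_t$ that we use is (2). The ridge minimizer also satisfies (2), by strong convexity. We work on the event of Lemma 2, with $m$ large in terms of $a$. Put $u_t=f_t-g_1$.

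*Step 1: the stereotype persists.* Take $f=g_1$ in (2) and use (9). The last term of (9) is at most $\|u_t\|_{\mathcal H}^2/(4\eta t)+Ct\varepsilon^{2m}$ in absolute value. So, for all $1\le t\le\varepsilon^{-a}$,
$$
h(|u_t|_1)+\varepsilon E_0(u_t)+\|u_t\|_{\mathcal H}^2/t\le C(\varepsilon+1/t).\tag{11}
$$

We may assume $b<1$. If $1/\varepsilon\le t\le\varepsilon^{-a}$, then (8) and (11) show that Theorem 1 applies to $u_t$ with exponent $a$.

If $\varepsilon^{-b}\le t\le1/\varepsilon$, then $|u_t|_1\le C\varepsilon^{b/2}$ and $\|u_t\|_{\mathcal H}\le C$. Theorem 1 then applies to $\varepsilon^{(1-b)/2}u_t$ with exponent $b$, and $\Phi_b\le\omega b$.

Thus, for each $\delta>0$, with probability tending to one,
$$
|u_t(y)|^2\le\varepsilon^{-\delta}\max\big\{\varepsilon^{(1-\omega)b},\ \varepsilon^{1-\Phi_a(y)}\big\}\qquad(y\in\mathbb S,\ \varepsilon^{-b}\le t\le\varepsilon^{-a}).\tag{12}
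$$
This holds for any $0<b<a$. It proves (i), since $\Phi_a(x)<1$ when $a<\alpha(x)$. It proves the claim about $U_1$, where all envelopes vanish. It also proves (ii) for $a\le1$: use (12) with an upper exponent in $(1,1/\omega)$, and note that $\alpha>1$.

From now on, $a>1$ and $t=\varepsilon^{-a+o(1)}$. The measurable sets
$$
B_k=\{y\in U_0:\ \Phi_{a+1/k}(y)\le1-1/k\}
$$
increase to $\{\alpha>a\}$. By (12), $u_t\to0$ uniformly on each $B_k$, in probability.

*Step 2: an upper bound on the minority loss.* Let
$$
E_*=\int_{\{\alpha>a\}}\Delta(g_1,g_0)\,d\mu_0 .
$$
The map $\psi\mapsto\int\Delta(g_1+\psi,g_0)\,d\mu_0$ is continuous on $L^2(\mu_0)$. It equals $E_*$ at $(g_0-g_1)\mathbf 1_{\{\alpha<a\}}$. Given $\delta>0$, Proposition 2 provides $\psi\in\mathcal V$ at which it is at most $E_*+\delta$, together with polynomials $p_\varepsilon$.

By (8), Lemma 2 and the law of large numbers,
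$$
\mathcal L(p_\varepsilon)\le\varepsilon\big(E_*+\delta+o_P(1)\big),\qquad\|g_1+p_\varepsilon\|_{\mathcal H}^2/t=o(\varepsilon).
$$
Apply (2) with $f=g_1+p_\varepsilon$, and bound $\mathcal L(u_t)$ from below by (9). The last term of (9) is $o(\varepsilon)$ by (11), used with exponent $a+1$. Since $\delta$ is arbitrary,
$$
E_0(u_t)\le E_*+o_P(1).\tag{13}
$$

*Step 3: the rest of the minority is fitted.* Let $\delta_k=\mu_0(\{\alpha>a\}\setminus B_k)$, which tends to $0$. By Step 1, the samples in $B_k$ contribute at least $E_*-C\delta_k-o_P(1)$ to $E_0(u_t)$. By (13), the other samples contribute at most $C\delta_k+o_P(1)$. Then (7) and Jensen's inequality give
$$
h\big(|(f_t-g_0)\mathbf 1_{B_k^c}|_0\big)\le C\delta_k+o_P(1).
$$
Hence $|f_t-f^{(a)}|_0\le h^{-1}(C\delta_k)+C\delta_k+o_P(1)$ for every $k$. It follows that $|f_t-f^{(a)}|_0\to0$ in probability.

*Step 4: test points.* Choose a fixed polynomial $p$ within $\delta$ of $f^{(a)}-g_1$ in $L^1(\mu_0)$. Then $|u_t-p|_0\le\delta+o_P(1)$. Lemma 2 and (11) give $\|u_t-p\|_{L^1(\mu_0)}\le2\delta+o_P(1)$. So $\|f_t-f^{(a)}\|_{L^1(\mu_0)}\le3\delta+o_P(1)$, with $\delta$ arbitrary. ∎

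**Proof of Theorem 3.** Here $Z_j=0$. So (2) with $f=g_1$ and (8) give $\|u_t\|_{\mathcal H}\le C_s$ and $|u_t|_1\to0$. Closed balls of $\mathcal H$ are compact in $C(\mathbb S)$. The law of large numbers for $|u|_1$ and $|g_1+u-g_0|_0$ therefore holds uniformly over such a ball.

(ii) By (3), $d_\ell\lambda_\ell\le C(1+\ell)^{-3/2}e^{-w(\ell)/(2d)}$. For $u\in\mathcal H$ and $k\ne0$, the $k$-th Fourier coefficient of $u$ on any great circle is at most
$$
\|u-\Pi_{|k|-1}u\|_{\mathbb S}\le\|u\|_{\mathcal H}\Big(\sum_{\ell\ge|k|}d_\ell\lambda_\ell\Big)^{1/2}\le C\|u\|_{\mathcal H}\,e^{-w(|k|)/(4d)}.
$$
Apply Levinson's theorem on the great circles through a point of $U_1$. It shows that no nonzero $u\in\mathcal H$ vanishes on $U_1$. So $\|u\|_{L^1(\mu_1)}$ is bounded away from zero on the compact set $\{\|u\|_{\mathcal H}\le C_s,\ \|u\|_{\mathbb S}\ge\delta\}$. With probability tending to one, $u_t$ is not in this set.

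(i) We use Ingham's construction [19]. Let $\tilde w=(C+2)w$, with $C$ from (3), and let $k_j=\min\{k\ge1:\tilde w(k)\ge j\}$. Then $\sum_{j\ge1}1/k_j\le\sum_k\tilde w(k)/k^2<\infty$.

Consider a sum over $j\ge j_0$ of independent variables, uniform on $[-e/k_j,e/k_j]$. Its Fourier transform at an integer $k\ge1$ is at most
$$
\prod_{j\ge j_0}\min\{1,k_j/(ek)\}\le e^{j_0-\tilde w(k)}
$$
in modulus. For large $j_0$, it thus has a continuous even density $\chi$ with arbitrarily small support.

The function $\cos(k\,\mathrm{dist}(x,\cdot))$ is a polynomial of degree $k$ bounded by one. Its $\mathcal H$-norm is therefore $O(e^{Cw(k)})$. Summing the cosine series shows that $\chi(\mathrm{dist}(x,\cdot))\in\mathcal H$.

Convolving compactly supported continuous functions on $U_0$ with these bumps, after normalization, gives elements of $\mathcal H$ supported in $U_0$. They are dense in $L^2(\mu_0)$. Given $\gamma>0$, pick one of them, $\psi$, within $\gamma$ of $g_0-g_1$. Then (2) with $f=g_1+\psi$ gives
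$$
E_0(u_t)\le\gamma^2/2+\|g_1+\psi\|_{\mathcal H}^2/(2\eta s)+o_P(1).
$$
Take $\gamma$ small and then $s$ large. Conclude by (7), Jensen's inequality and the uniform law of large numbers. ∎

### C.3 Proofs of Section 4

**Proof of Proposition 3.** *One layer.* Let $Z\sim\mathcal N(0,\Sigma^h(1))$ and $s=1+\Sigma^h(1)$. Mehler's formula gives $V_h(\zeta)=\sum_k m_k^2\zeta^k/k!$, with $m_k=\mathbb E\varphi^{(k)}(Z)$.

Write $\gamma_s$ for the $\mathcal N(0,s)$ density. Since $\varphi''=\gamma_1-\gamma_1''$, we have $m_{k+2}=\gamma_s^{(k)}(0)-\gamma_s^{(k+2)}(0)$. Thus $m_k=0$ for odd $k\ge3$, and
$$
|m_{2j+2}|=(2\pi s)^{-1/2}(2j-1)!!\,s^{-j}\big(1+(2j+1)/s\big).
$$
Also $m_0>0$. By Stirling's formula, $V_h$ has radius of convergence $s$. Moreover, for each $s'>s$, it dominates a positive multiple of $(1-\zeta^2/s'^2)^{-1}$ coefficientwise.

*Induction on depth.* Suppose that $\Sigma^h$ and $\Theta^h$ have nonnegative Taylor coefficients and radius of convergence $R_h\in(1,\infty]$. Suppose also that the first two coefficients of $\Sigma^h$ are positive. For $s'\ge s$, set
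$$
R(s')=\sup\{0\le\rho<R_h:\ \Sigma^h(\rho)<s'\}.
$$
Then $1<R(s)<\infty$, and $R(s')\to R(s)$ as $s'\downarrow s$. The series $\Sigma^{h+1}$ and $\Theta^{h+1}$ converge for $|\rho|<R(s)$.

For $s'>s$, both dominate a positive multiple of $(1-(\Sigma^h/s')^2)^{-1}=\sum_k b_k\rho^k$, whose radius is $R(s')$. The sequence $b_k/b_0$ is a positive renewal sequence, so it is supermultiplicative. Fekete's lemma gives $b_k^{1/k}\to1/R(s')$.

Let $s'\downarrow s$. The coefficients of $\Sigma^{h+1}$ and $\Theta^{h+1}$ are positive, and their $k$-th roots tend to $1/R_{h+1}$, where $R_{h+1}=R(s)$. This completes the induction. For one hidden layer, $R_2=1+s_w^{-2}$.

*Eigenvalues.* Write the kernel as $\sum_k c_k\rho^k$, with $c_k>0$ and $c_k^{1/k}\to1/R$. The Gegenbauer expansion of monomials gives
$$
\lambda_\ell=\sum_{j\ge0}c_{\ell+2j}\;2^{-\ell-2j}\binom{\ell+2j}{j}\,\frac{\Gamma(d/2)\,\Gamma(\ell+j+1)}{\Gamma(\ell+j+d/2)} .
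$$
The last factor lies between $c(1+\ell+2j)^{-d/2}$ and $C$.

With $c_k=\tilde R^{-k}$ and without that factor, the sum is the $\ell$-th Fourier coefficient of $(1-\cos\phi/\tilde R)^{-1}$. This is a constant times $e^{-\ell\,\mathrm{arccosh}\tilde R}$. Comparing with $\tilde R$ on either side of $R$ proves (1), with $\cosh2\tau=R$. ∎

**Proof of Theorem 4.** Assume $\Lambda\ge1$, and let $B\ge1$ bound $|\varphi'|$ on the strip. There, $|\mathrm{Im}\,\varphi(z)|\le B|\mathrm{Im}\,z|$ and $|\varphi(z)|\le B|z|$. Choose $\sigma>0$ with $(B\Lambda)^k\sinh\sigma<1$.

By induction on the layers, all preactivations of a $\Lambda$-bounded network stay in the strip for inputs in $\Omega_\sigma$. Hence, uniformly in the widths,
$$
\|f_\theta-g_1\|_\sigma\le C(1+|\mathsf w|).
$$

If $L(f_\theta)\le L(g_1)$, then $u=f_\theta-g_1$ satisfies $0\le\mathcal L(u)\le C\varepsilon$. By (8), $|u|_1\le C\sqrt\varepsilon$ and $|u|_0\le C$. If also $|\mathsf w|\le C\varepsilon^{-(a-1)/2}$, Theorem 1 applies with $\sigma$ in place of $\tau$. For $a<\alpha_\sigma(x)$, it gives $|u(x)|\le\varepsilon^c$. This proves (iii).

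Summing (4) and using Cauchy–Schwarz gives
$$
|\theta_t-\theta_0|^2\le t\,\mathcal L(0)/c_0\le Ct\varepsilon .
$$
For $t\le\varepsilon^{-a}$, we get $|\mathsf w_t|\le C\varepsilon^{-(a-1)/2}$, and (ii) follows.

For $t\le s/\varepsilon$, the iterates are $(\Lambda+C\sqrt s)$-bounded and $|\mathsf w_t|\le C_s$. Apply Theorem 1 with $a=1$ and the radius corresponding to this larger bound. Since $\Phi_1\le\omega<1$ on $\mathbb S$, this proves (i). ∎
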